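# Optimal Expander Decompositions of Bounded-Degree Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Expander decompositions reduce problems on arbitrary graphs to problems on well-connected ones. Cutting a small constant fraction of the edges always suffices to obtain clusters of conductance $\Omega(1/\log n)$, and this is best possible. However, known polynomial-time algorithms miss this bound by an unbounded factor, currently $\log\log n$, even on graphs of constant degree.

We give a deterministic polynomial-time algorithm that finds a $\phi$-expander decomposition of a graph with $m$ edges and maximum degree $\Delta$ while cutting $O(m\sqrt{\Delta\phi\log m})$ edges. For bounded degree, this lowers the factor $\log^{5/2}m$ in a theorem of Hanauer, Henzinger, Münk, Räcke and Vötsch to the optimal $\log^{1/2}m$. It also attains conductance $\Omega(1/\log n)$ for every constant fraction of cut edges.

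## 1 Introduction

Expander decompositions are a standard tool for graph clustering, sparsification and flow computation [15, 23, 25]. Informally, a $\phi$-expander is a graph in which every set of at most half the volume sends a $\phi$ fraction of its edges to the rest. A $\phi$-expander decomposition partitions the vertices into such graphs. The goal is to make $\phi$ large while cutting few edges.

The most common setting fixes a small constant fraction of edges that may be cut. Recursively removing a cut of minimum conductance then achieves $\phi=\Omega(1/\log n)$, but this is not an efficient algorithm. With approximate cuts, the approximation factor is lost in $\phi$. Whether the existential bound can be reached in polynomial time is a long-standing question, see [7].

Hanauer et al. [13] use random walks to find a $\phi$-expander decomposition that cuts $O(\sqrt\phi\,m\log^{5/2}m)$ edges. In this work we determine the right power of the logarithm in such a bound for graphs of bounded degree. Our algorithm does not try to find all sparse cuts of a cluster. It repairs them by adding a few short paths from outside the cluster, which together embed an expander.

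**Contributions.** We show how to cut only $O(m\sqrt{\Delta\phi\log m})$ edges, deterministically and in polynomial time. This improves the edge bound of [13] for every $\phi$ when $\Delta=o(\log^4m)$. It also answers the question above for bounded degree and any constant fraction of cut edges. In that setting the guarantees compare as follows.

| Algorithm | Conductance | Time |
|---|---|---|
| Hanauer et al. [13] | $1/\log^5n$ | near-linear |
| Saranurak and Wang [23] | $1/\log^3n$ | near-linear |
| Agassy et al. [1], Vaughn [27] | $1/\log^2n$ | near-linear |
| Recursion with [6] | $1/\log^{3/2}n$ | polynomial |
| Bansal et al. [7] | $1/(e^{O(\sqrt{\log\log n})}\log n)$ | polynomial |
| Anand [3] | $1/(\log n\log\log n)$ | polynomial |
| **This work** | $1/\log n$ **(optimal)** | polynomial |

For arbitrary degrees we obtain the bound $O(m\sqrt{\phi\log m})$ for expanders that are edge-disjoint but may share vertices.

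The result has two limitations. The running time is not near-linear. Also, if a $\delta$ fraction of the edges may be cut, our conductance $\Omega(\delta^2/(\Delta\log n))$ exceeds that of [3] only when $\Delta/\delta=o(\log\log n)$.

## 2 Related Work

Kannan, Vempala and Vetta [15] analyzed the recursive cutting procedure, and Spielman and Teng [25] gave a near-linear-time algorithm for a weaker decomposition. Saranurak and Wang [23] cut $O(\phi m\log^3m)$ edges using flows. Agassy, Dorfman and Kaplan [1] improved this to $O(\phi m\log^2m)$, and Vaughn [27] obtained the same bound faster.

The closest works are those of Bansal, Jambulapati and Saranurak [7] and of Anand [3]. They cut $\phi m\log^{1+o(1)}n$ and $O(\phi m\log n\log\log n)$ edges, respectively. Both results hold for all degrees and give flow expanders, a stronger property than ours. Like [7], we charge a split to the decrease it causes in the logarithm of the volume.

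The hypercube shows that conductance $\omega(1/\log n)$ is impossible in general [2]. Moshkovitz and Shapira [18] gave nearly tight examples of bounded degree and large girth. In Section 5 we adapt the hypercube example to bounded degree.

Our proof combines several known techniques.

- The energy identity in Claim 1 is the discrete IMS localization formula [24]. Pairing it with entropy is in the spirit of localization schemes [10].
- Lemma 4 uses steps of the Blahut–Arimoto iteration [5, 8] inside a discrete version of Herbst's argument [16].
- Our routers are a weak form of hop-constrained expanders [12]. We route through a random intermediate vertex, as Valiant and Brebner do [26].
- Lemma 6 is the usual bounded-height flow argument [14, 19].
- Grouping terminals into connected pieces and rounding flows at random are standard in routing [9, 20, 21].
- The final minimum cut is a variant of cut improvement [4] and trimming [23].

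## 3 Preliminaries

Graphs are undirected and unweighted, have no isolated vertices, and may have parallel edges and self-loops. A self-loop adds one to the degree $d_v$ and is ignored in sums over edges. We write $\operatorname{vol}(S)=\sum_{v\in S}d_v$ and $\partial S=|E(S,V\setminus S)|$. For $S\subseteq U$ we write $\partial_US=|E(S,U\setminus S)|$.

As in [13], $G\{U\}$ is the subgraph induced by $U$, with self-loops added to preserve degrees. It is a *$\phi$-expander* if
$$\partial_US\ge\phi\min\{\operatorname{vol}(S),\operatorname{vol}(U\setminus S)\}\qquad\text{for all }S\subseteq U.$$
A *$\phi$-expander decomposition* is a partition of $V$ into sets $V_i$ such that every $G\{V_i\}$ is a $\phi$-expander.

We use three known deterministic polynomial-time algorithms.

**Fact 1 (Cheeger's inequality, see [22]).** Given a graph and $\phi$, one can either certify that the graph is a $\phi$-expander or find a nonempty $S$ with $\operatorname{vol}(S)\le\operatorname{vol}(V)/2$ and $\partial S\le3\sqrt\phi\operatorname{vol}(S)$.

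**Fact 2 ([15, 17]).** One can find a $\phi$-expander decomposition that cuts $O(\phi m\log^2m)$ edges.

**Fact 3 (Explicit expanders, see [11]).** There is an absolute constant $k$ such that for every $N$ one can construct a multigraph $T_N$ on $N$ vertices with degrees at most $k$, in which at least $|S|$ edges leave every set $S$ of size at most $N/2$.

We describe our algorithm with real arithmetic. Irrational numbers occur only in parameters, which may be rounded, and in the weightings of Appendix A. There each round lowers a potential by an inverse polynomial amount, and the flows can be computed exactly for a rounded weighting. Polynomially many bits therefore suffice.

## 4 Expander Decomposition using Short Paths

This section states the guarantees and describes the algorithm. The three lemmas of Section 4.1 are proved in Appendix A.

**Theorem 1 (Expander Decomposition).** *Given a graph $G$ with $m\ge2$ edges and maximum degree $\Delta$, and a parameter $\phi\in(0,1)$, a deterministic polynomial-time algorithm finds a $\phi$-expander decomposition of $G$ that cuts $O(m\sqrt{\Delta\phi\log m})$ edges.*

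The algorithm removes one cluster at a time, using the following procedure.

**Theorem 2 (Cluster Procedure).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $G$ have degrees at most $\Delta$, let $L\ge\max\{1,\ln\operatorname{vol}(V)\}$ and $\delta\in[1/L,1]$, and set*
$$\phi=\frac{c\,\delta^2}{\Delta L}.$$
*In time polynomial in $L$ and the size of $G$, we can deterministically find a nonempty set $X$ such that $G\{X\}$ is a $\phi$-expander and $\partial X\le112\,\delta\operatorname{vol}(X)$.*

*Proof of Theorem 1.* Let $L=\ln(2m)$ and $\delta=\sqrt{\Delta\phi L/c}$. We must cut $O(\delta m)$ edges. If $\delta>1$, return singletons. If $\delta<1/L$, then $\phi L^2\le\delta^2L\le\delta$, so Fact 2 suffices.

Otherwise let $R=V$. Apply Theorem 2 to $G\{R\}$, output $X$, remove it from $R$, and repeat until $R$ is empty. Degrees never change, so each $G\{X\}$ is a $\phi$-expander. A cut edge is counted when the first of its two clusters is removed. Hence at most $112\,\delta\operatorname{vol}(V)$ edges are cut. ∎

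### 4.1 Finding a Cluster

Fix the parameters of Theorem 2. The absolute constants are chosen in the order $k,C_1,C_2,C_3,c$, each depending only on earlier ones. All procedures below are deterministic and run in polynomial time.

We first find a set that supports routing on paths of length $O(L/\delta)$. The congestion may be large, and the paths may leave the set.

**Definition 1 (Router).** A set $A$ is an *$(h,\Gamma)$-router* if there is a distribution $\sigma$ on $V$, together with a random $x$–$z$ path $P_{xz}$ of at most $h$ edges for each $x\in A$ and $z\in\operatorname{supp}\sigma$, such that every edge $e$ satisfies
$$\sum_{x\in A}\sum_z d_x\,\sigma(z)\Pr[e\in P_{xz}]\le\Gamma .$$

**Lemma 1.** *For an absolute constant $C_1$ and $\Gamma=e^{C_1\sqrt L}$, we can find a nonempty $(C_1L/\delta,\Gamma)$-router $A$ with $\partial A\le4\delta\operatorname{vol}(A)$, including explicit lists of its paths and their probabilities.*

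The congestion $\Gamma$ is harmless for a demand that has first been spread over a region $\Gamma$ times larger. We therefore look for a subset of $A$ that can be spread in this way. Set
$$\varepsilon=\frac1{32k},\qquad \kappa=\frac{\delta}{\sqrt L},\qquad h_1=\Big\lceil\frac{2\ln(\Gamma/\varepsilon)}{\kappa}\Big\rceil=O(L/\delta).$$

**Definition 2 (Dispersal).** A *dispersal* of $B\subseteq A$ is a flow, given by weighted paths from $B$ to $A$, with these properties:

1. Each $x\in B$ sends at most $d_x$, and the total sent is at least $(1-\varepsilon)\operatorname{vol}(B)$.
2. Each $y\in A$ receives at most $d_y/\Gamma$.
3. Each edge carries at most $1/\kappa$, and the edge loads sum to at most $h_1\operatorname{vol}(B)$.

**Lemma 2.** *Given $A$ from Lemma 1, we can find a nonempty connected set $B\subseteq A$ with $\partial B\le12\delta\operatorname{vol}(B)$, and either certify that $G\{B\}$ is a $\phi$-expander or compute a dispersal of $B$.*

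In the second case $B$ may still contain sparse cuts. We divide it into connected segments of volume $\Theta(\Delta L/\delta^2)$ and join them by paths, called *wires*, in the pattern of an explicit expander. A wire follows the dispersal and then the router. It adds volume $O(\Delta L/\delta)$ on average, which is only an $O(\delta)$ fraction of a segment. This is the only step that uses the degree bound.

**Lemma 3.** *Given $A$, $B$ and a dispersal as above, we can find a set $X$ with the properties stated in Theorem 2.*

The three lemmas together prove Theorem 2. Algorithm 1 gives an outline.

> **Algorithm 1: Cluster Procedure**
>
> 1. Compute the router $A$ and set $\mathcal P\gets\{A\}$.
> 2. Choose $U\in\mathcal P$ minimizing $\partial U/\operatorname{vol}(U)$.
> 3. Tentatively split $U$ into expanders and small connected pieces, using Fact 1. Let $B$ be the piece minimizing $\partial B/\operatorname{vol}(B)$.
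> 4. If $B$ is a certified expander, return $B$.
> 5. Try to disperse $B$ within $U$. If this yields a cut $S$ instead, replace $U$ by $S$ and $U\setminus S$ in $\mathcal P$ and go to step 2.
> 6. Add wires to $B$, trim the result with one minimum cut, and return it.

## 5 Arbitrary Degrees and Optimality

Both results of this section use a standard degree reduction, see [11]. Given a loopless graph $G$, form $G'$ by replacing each vertex $v$ with a *cloud*: a copy of $T_{d_v}$ on the half-edges at $v$. Each original edge joins its two halves. The graph $G'$ has $O(m)$ edges and degrees at most $k+1$.

Given a partition of $G'$, call a half-edge *regular* if its part contains more than half of its cloud. Suppose the partition cuts $M$ edges. Applying Fact 3 to every part that occupies at most half of a cloud shows that at most $2M$ half-edges are not regular.

**Corollary 1.** *Given any loopless graph with $m\ge2$ edges and $\phi\in(0,1)$, we can compute in polynomial time a vertex partition $(V_i)$ and pairwise edge-disjoint subgraphs $(H_i)$, some possibly empty, such that:*

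1. *each $H_i$ is a $\phi$-expander with respect to its own degrees;*
2. *all but $O(m\sqrt{\phi\log m})$ edges belong to some $H_i$ and have both ends in the corresponding $V_i$.*

*Proof.* Apply Theorem 1 to $G'$, obtaining parts $X_i$ and $M$ cut edges. Let $H_i$ consist of the original edges with both halves in $X_i$. A cut of $H_i$ lifts to a cut of $X_i$ along whole clouds. The lifted cut has the same crossing edges and at least the same volume on each side, which proves the first property.

Put $v$ in $V_i$ if its regular half-edges lie in $X_i$, and anywhere if it has none. An uncut edge with two regular halves satisfies the second property, so there are at most $3M$ exceptions. ∎

The next statement shows that the factor $\sqrt{\log m}$ in Theorem 1 cannot be reduced, regardless of running time.

**Proposition 1.** *Let $G'$ be obtained from the $r$-dimensional hypercube, so that $r=\Theta(\log|V(G')|)$. For $\phi\ge4/r$, every $\phi$-expander decomposition of $G'$ cuts at least a $1/(6k+6)$ fraction of the edges.*

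*Proof.* Let the parts be $X_i$, with $M$ cut edges. Each coordinate of the cube splits $X_i$ into two sides. Let $z_i\in\{0,1\}^r$ record the side of larger volume for every coordinate.

The smaller side for coordinate $j$ has size at most $1/\phi$ times the number of direction-$j$ edges inside $X_i$. Sum this over all $i$ and $j$. It follows that the Hamming distances from the half-edges' base vertices to their points $z_i$ total at most $r2^{r-1}/\phi$.

If $v$ has regular half-edges, then more than $r/2$ of them lie in one part $X_{i(v)}$. Summing over such $v$ gives $\sum_v\|v-z_{i(v)}\|_1\le2^r/\phi$.

Consider an uncut cube edge $uv$ with two regular halves. Then $i(u)=i(v)$, and one endpoint differs from $z_{i(v)}$ in the direction of the edge. There are thus at most $2^r/\phi$ such edges, and
$$r2^{r-1}\le3M+2^r/\phi .$$
Hence $M\ge r2^r/12$, while $G'$ has at most $(k+1)r2^{r-1}$ edges. ∎

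## 6 Conclusion

For bounded degree and any constant fraction of cut edges, polynomial time suffices to reach the best possible order of conductance. It remains open to remove the dependence on $\Delta$ for vertex-disjoint clusters, and to reach $O(\phi m\log m)$ cut edges for all $\phi$. In both cases the obstacle for our method is the border that the wires create. A near-linear-time implementation would also be of interest.

## A Theoretical Analysis of the Cluster Procedure

To find the router we work with vertex weights in place of sets. Changing the weights smoothly costs the *square* of the slope, which makes the losses over different scales sum geometrically.

A *weighting* is a function $f\colon V\to\mathbb R_{\ge0}$ for which $\mu(x)=d_xf_x^2$ is a probability distribution. Every weighting satisfies
$$\sum_{xy\in E}f_xf_y\le\tfrac12,\qquad\sum_{xy\in E}(f_x+f_y)^2\le2. \tag{1}$$
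Let $\mathcal E(f)=\sum_{xy\in E}(f_x-f_y)^2$, and let $\operatorname{Ent}(f)\in[0,L]$ be the Shannon entropy of $\mu$ in nats. Our potential is
$$\Psi(f)=\mathcal E(f)+\lambda\operatorname{Ent}(f),\qquad\lambda=\delta^2/L\ge L^{-3}.$$

A *channel* assigns to each $x\in\operatorname{supp}f$ a distribution $p_x$ on a finite set. Its output law is $\nu=\sum_x\mu(x)p_x$, and its mutual information is $I=\sum_x\mu(x)\operatorname{KL}(p_x\|\nu)\ge0$.

**Claim 1.** *For some $i$ with $\nu(i)>0$, the weighting $f^i_x=f_x\sqrt{p_x(i)/\nu(i)}$ satisfies*
$$\Psi(f^i)\le\Psi(f)-\lambda I+\sum_{xy\in E}f_xf_y\,\|\sqrt{p_x}-\sqrt{p_y}\|^2 .$$

*Proof.* We show that equality holds on average over $i\sim\nu$. The average entropy is the conditional entropy $\operatorname{Ent}(f)-I$. Since $\sqrt{p_x}$ and $\sqrt{p_y}$ are unit vectors, each edge satisfies
$$\sum_i\nu(i)(f^i_x-f^i_y)^2=(f_x-f_y)^2+f_xf_y\|\sqrt{p_x}-\sqrt{p_y}\|^2 .$$
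The last term is read as zero if $f_xf_y=0$. Sum over the edges. ∎

### Potential Decrease by Splitting

If no short ball holds half of the mass, some channel changes slowly along edges and still carries much information. The proof is in Section A.1.

**Lemma 4.** *Let $\mu$ be a distribution with full support on a graph with at most $e^L$ vertices. Suppose every ball of radius $h$ has mass less than $1/2$. Then we can find an integer $j\ge1$ and a channel such that*
$$I\ge\frac{1+4^j/L}{132}\qquad\text{and}\qquad\|\sqrt{p_x}-\sqrt{p_y}\|^2\le\frac{2\cdot4^j}{h^2}\quad\text{for every edge }xy.$$

### Keeping the Weights Comparable

The congestion of the router will depend on the *spread* of $f$, the ratio of its largest value to its smallest nonzero value.

**Lemma 5.** *Given $f$ with $\Psi(f)\le\delta^2$, we can find a weighting $f'$ with spread $e^{O(\sqrt L)}$ and $\Psi(f')\le\Psi(f)+\lambda/400$.*

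*Proof.* Let $w=40\sqrt L$ and $Q=\lceil50/\sqrt\lambda\rceil$. For $x\in\operatorname{supp}f$, let $\theta_x$ be $(\ln f_x)/w$ rounded down to a multiple of $\pi/(2Q)$. For integers $i$ set
$$p_x(i)=\begin{cases}\cos^2(\theta_x-i\pi/2)&\text{if }|\theta_x-i\pi/2|<\pi/2,\\0&\text{otherwise.}\end{cases}$$
As a function of $\theta_x$, the vector $\sqrt{p_x}$ moves on the unit sphere at unit speed. So this is a channel, and $\|\sqrt{p_x}-\sqrt{p_y}\|\le|\theta_x-\theta_y|$.

We use (1), the bound $\mathcal E(f)\le\lambda L$, and the inequality $ab\ln^2(a/b)\le(a-b)^2$ for $a,b>0$. They give
$$\sum_{xy}f_xf_y(\theta_x-\theta_y)^2\le\frac{2\mathcal E(f)}{w^2}+\Big(\frac{\pi}{2Q}\Big)^2\le\frac\lambda{800}+\frac\lambda{1000}.$$

Take $f'=f^i$ from Claim 1. On its support, $f$ varies by a factor of at most $e^{\pi w}$, and $\sqrt{p_x(i)}\ge\sin(\pi/(2Q))\ge1/Q$. The spread is therefore at most $Qe^{\pi w}=e^{O(\sqrt L)}$. ∎

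### Finding a Router

*Proof of Lemma 1.* Let $h=\lceil12L/\delta\rceil$ and $K=4000h/\lambda=O(L^5)$. Start with the constant weighting. We maintain $\Psi(f)\le\delta^2$ and spread $e^{O(\sqrt L)}$. Both hold initially.

In each round, give every edge $xy$ inside $\operatorname{supp}f$ capacity $Kf_xf_y$, and give every ordered pair $(x,z)$ demand $\mu(x)\mu(z)$. While some pair with remaining demand is joined by a path of at most $4h$ unsaturated edges, send as much as possible along that path. Each step exhausts a demand or saturates an edge, so there are polynomially many steps.

Let $F$ be the set of saturated edges at the end. The total demand is one, so the total load is at most $4h$, and
$$\sum_{xy\in F}f_xf_y\le4h/K=\lambda/1000. \tag{2}$$
Let $G_f$ be the subgraph induced by $\operatorname{supp}f$ with $F$ deleted. Every pair at distance at most $4h$ in $G_f$ has its entire demand routed.

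**Case 1: every ball of radius $h$ in $G_f$ has mass less than $1/2$.** Apply Lemma 4 to $G_f$ and then Claim 1. On edges of $F$ we use $\|\sqrt{p_x}-\sqrt{p_y}\|^2\le2$. By (1) and (2), the change in potential is at most
$$-\lambda\,\frac{1+4^j/L}{132}+\frac{4^j}{h^2}+\frac{\lambda}{500}\le-\frac\lambda{200},$$
since $1/h^2\le\lambda/(144L)$. Now apply Lemma 5 and start the next round. The potential has dropped by at least $\lambda/400$. It is nonnegative and starts at no more than $\lambda L$, so this case occurs at most $400L$ times.

**Case 2: some ball of radius $h$ in $G_f$ has mass at least $1/2$.** Consider the concentric balls of radii $h,\dots,2h-1$. Each edge of $G_f$ leaves at most one of them. By (1) and (2), one of these balls, $W$, satisfies
$$\sum_{xy\in E(W,V\setminus W)}f_xf_y\le\frac1{2h}+\frac\lambda{1000}\le\frac\delta2 .$$

Let $g=f^2\mathbf 1_W$. For an edge with $x\in W$ and $y\notin W$ we have $g_x-g_y=f_x^2\le|f_x^2-f_y^2|+f_xf_y$. Cauchy–Schwarz and (1) therefore give
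$$\sum_{xy}|g_x-g_y|\le\sqrt{2\mathcal E(f)}+\frac\delta2\le2\delta\le4\delta\sum_xd_xg_x .$$
The left side equals $\int_0^\infty\partial\{g>t\}\,dt$, and the last sum equals $\int_0^\infty\operatorname{vol}\{g>t\}\,dt$. Hence some nonempty level set $A\subseteq W$ has $\partial A\le4\delta\operatorname{vol}(A)$.

All pairs in $W$ are fully routed. Let $\sigma$ be $\mu$ conditioned on $W$, and choose $P_{xz}$ in proportion to the flow from $x$ to $z$. Let $f_{\min}$ and $f_{\max}$ be the extreme nonzero values of $f$. Then $d_x\sigma(z)\le2\mu(x)\mu(z)/f_{\min}^2$, so the sum in Definition 1 is at most
$$2Kf_{\max}^2/f_{\min}^2=e^{O(\sqrt L)}.$$
The paths have at most $4h=O(L/\delta)$ edges. ∎

### Finding a Dispersal

We need the following flow-or-cut statement, proved in Section A.1.

**Lemma 6.** *Given nonempty sets $B\subseteq U\subseteq A$, we can find either a dispersal of $B$ or a nonempty $S\subseteq U$ with $\operatorname{vol}(S)\le\Gamma\operatorname{vol}(B)$ and $\partial_US\le3\kappa\operatorname{vol}(S)$.*

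*Proof of Lemma 2.* Maintain a partition $\mathcal P$ of $A$, initially $\{A\}$. A part $U$ will be split only by removing a nonempty set $S$ with
$$\operatorname{vol}(S)\le e^{-\sqrt L}\operatorname{vol}(U),\qquad\partial_US\le3\kappa\operatorname{vol}(S). \tag{3}$$
A vertex lies in such a set $S$ at most $\sqrt L$ times. So $\mathcal P$ always cuts at most $3\kappa\sqrt L\operatorname{vol}(A)=3\delta\operatorname{vol}(A)$ edges inside $A$. The borders of its parts thus sum to at most $10\delta\operatorname{vol}(A)$, and we can choose $U\in\mathcal P$ with $\partial U\le10\delta\operatorname{vol}(U)$.

Let $D=\lceil\log_2(\Gamma e^{\sqrt L})\rceil=O(\sqrt L)$. Tentatively split $U$ by applying Fact 1 to $G\{U'\}$ for its pieces $U'$. Stop when every piece is a certified $\phi$-expander or has volume at most $2^{-D}\operatorname{vol}(U)$.

A vertex is on the smaller side of at most $D$ of these cuts, so at most $3\sqrt\phi\,D\operatorname{vol}(U)$ edges are cut. Since $\sqrt\phi\le\delta\sqrt{c/L}$, this is at most $\delta\operatorname{vol}(U)$ for small enough $c$. Split the pieces further into connected components. Some resulting piece $B$ has $\partial B\le12\delta\operatorname{vol}(B)$.

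If $B$ is a certified expander, we are done. Otherwise $\operatorname{vol}(B)\le2^{-D}\operatorname{vol}(U)$, and we apply Lemma 6. It returns either a dispersal, and we are done, or a set $S$ satisfying (3). In the latter case we discard the tentative pieces, split $U$ by $S$, and repeat. The partition $\mathcal P$ can be refined fewer than $|A|$ times. ∎

### Wiring and Trimming

*Proof of Lemma 3.* Let $\ell=h_1+C_1L/\delta$, and choose $C_2$ so that $\ell\le C_2L/\delta$. Put $s=\lceil C_3\Delta L/\delta^2\rceil$ for a large constant $C_3$, and put $k'=2k+2$. For small enough $c$,
$$\phi\le\frac1{32k's}. \tag{4}$$
If $\operatorname{vol}(B)<s$, then the connected graph $G\{B\}$ is a $\phi$-expander and we return $B$. Assume otherwise.

**Segments.** Take an Euler tour of $G[B]$ with every non-loop edge doubled. Repeat each vertex once more for each of its self-loops and border edges. This gives a sequence in which each $x\in B$ occurs exactly $d_x$ times. Consecutive entries are equal or adjacent, and each edge is used at most twice.

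Cut the sequence into $N=\lfloor\operatorname{vol}(B)/s\rfloor$ *segments* of at least $s$ entries each. Then $Ns\le\operatorname{vol}(B)\le2Ns$. The first entry of a segment is its *anchor*. We identify the segments with the vertices of $T_N$.

**Wires.** Independently for each edge $ij$ of $T_N$, draw $z\sim\sigma$ and build one *leg* from each of the segments $i$ and $j$, as follows.

1. Pick a uniformly random entry $x$ of the segment.
2. Pick a dispersal path starting at $x$, with probability equal to its weight divided by $d_x$. With the remaining probability the leg *fails* and is empty.
3. From the end $y$ of that path, follow $P_{yz}$.

The two legs form the wire for $ij$.

The expected number of legs starting at $x$ is at most $kd_x/s$. So the expected number of uses of a dispersal path is at most $k/s$ times its weight. Let $Y_1$ be the number of failed legs and $Y_2$ the total length of all legs. Definitions 1 and 2 give
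$$\mathbb E Y_1\le\frac ks\,\varepsilon\operatorname{vol}(B)\le\frac N{16},\qquad \mathbb E Y_2\le\frac ks\,\ell\operatorname{vol}(B)\le2k\ell N .$$

The target $z$ is independent of $y$, and $y$ receives at most $d_y/\Gamma$ in the dispersal. Hence the expected number $q_e$ of wires that use an edge $e$ satisfies
$$q_e\le\frac ks\Big(\frac1\kappa+\frac1\Gamma\cdot\Gamma\Big)\le\frac{2k}{\kappa s}.$$

Let $Y_3$ count the pairs consisting of an edge and an ordered triple of distinct wires that all use it. The wires are independent, $\sum_eq_e\le\mathbb EY_2$, and $\kappa s\ge C_3\sqrt L/\delta$. For large enough $C_3$ we get
$$\mathbb EY_3\le\sum_eq_e^3\le\Big(\frac{2k}{\kappa s}\Big)^2\,2k\ell N\le\frac{8k^3C_2}{C_3^2}\,N\le\frac N{16}.$$

Thus $Y_1+Y_3+Y_2/(16k\ell)$ has expectation at most $N/4$. Each wire has polynomially many outcomes, and each summand involves at most three wires. The method of conditional expectations therefore finds, in polynomial time, wires with
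$$Y_1+Y_3\le N/4,\qquad Y_2\le4k\ell N .$$

Call a wire *bad* if one of its legs fails or one of its edges is used by two other wires. At most $N/4$ wires are bad. Let $\hat B$ consist of $B$ and all vertices on good wires. If $C_3\ge4kC_2$, then
$$\operatorname{vol}(\hat B\setminus B)\le\Delta Y_2\le\frac{4k\Delta\ell}{s}\operatorname{vol}(B)\le\delta\operatorname{vol}(B). \tag{5}$$

**Expansion between anchors.** Extend each good wire along its two segments to their anchors. An edge lies on at most two good wires and at most two segments. So it lies on at most $k'$ extended wires.

For $R\subseteq\hat B$, let $t(R)$ be the number of segments anchored in $R$. Let $b(R)$ be the number of ends of bad wires at those segments, and set
$$a(R)=\frac{t(R)-b(R)}{k'}.$$
This function is additive over vertices, and $a(\hat B)\ge N/(2k')$. If $t(R)\le N/2$, Fact 3 gives at least $t(R)-b(R)$ good wires with exactly one anchor in $R$. Hence
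$$\partial_{\hat B}R\ge a(R)\qquad\text{whenever }t(R)\le N/2. \tag{6}$$

**Trimming.** With one minimum cut computation, find a set $S\subseteq\hat B$ that minimizes
$$\partial_{\hat B}S+a(S)-2\phi\operatorname{vol}(S).$$
We return $X=\hat B\setminus S$.

Let $R\subseteq X$ have $t(R)\le N/2$. Comparing $S$ with $S\cup R$ gives the first inequality below, and (6) gives the second:
$$\begin{aligned}\partial_XR-|E(R,S)|+a(R)&\ge2\phi\operatorname{vol}(R),\\ \partial_XR+|E(R,S)|-a(R)&\ge0 .\end{aligned}$$
Adding them yields $\partial_XR\ge\phi\operatorname{vol}(R)$. Every cut of $X$ has a side with at most $N/2$ anchors, so $G\{X\}$ is a $\phi$-expander.

It remains to bound the volume and border of $X$. By (5), $\operatorname{vol}(\hat B)\le4Ns$. Comparing $S$ with the empty set and using (4), we get
$$\partial_{\hat B}S+a(S)\le2\phi\operatorname{vol}(\hat B)\le\frac N{4k'} .$$
Since $a(S)\ge N/(2k')-t(X)/k'$, it follows that
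$$t(X)-k'\,\partial_{\hat B}S\ge N/4. \tag{7}$$

At most $2\,\partial_{\hat B}S$ segments meet both $X$ and $S$. By (7), at least $N/4$ segments lie entirely in $X$. Thus $\operatorname{vol}(X)\ge sN/4\ge\operatorname{vol}(B)/8$, and in particular $X$ is nonempty.

Inequality (7) also gives $\partial_{\hat B}S\le N\le\delta\operatorname{vol}(B)$. Together with (5),
$$\partial X\le\partial B+\operatorname{vol}(\hat B\setminus B)+\partial_{\hat B}S\le14\,\delta\operatorname{vol}(B)\le112\,\delta\operatorname{vol}(X).\qquad∎$$

### A.1 Deferred Proofs

*Proof of Lemma 4.* Write $\operatorname{dist}$ for the graph distance, with the convention $e^{-\infty}=0$. Let $J$ be the least integer with $2^J\ge8L$, and let $\beta_j=2^j/h$. Starting from $\nu_J=\mu$, define for $j=J,\dots,0$
$$Z_j(x)=\sum_z\nu_j(z)e^{-\beta_j\operatorname{dist}(x,z)},\qquad p^j_x(z)=\frac{\nu_j(z)e^{-\beta_j\operatorname{dist}(x,z)}}{Z_j(x)},\qquad\nu_{j-1}=\sum_x\mu(x)p^j_x .$$
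By induction $p^j_x(x)>0$ and every $\nu_j$ has full support.

Let $I_j$ be the mutual information of $p^j$. Let $\rho_j$ be the mean of $\operatorname{dist}(x,z)$ for $x\sim\mu$ and $z\sim p^j_x$, and put $\Lambda_j=-\mathbb E_x\ln Z_j(x)$. Taking logarithms in the definition of $p^j$ and averaging gives
$$\Lambda_j=\beta_j\rho_j+I_j+\operatorname{KL}(\nu_{j-1}\|\nu_j)\ge\beta_j\rho_j+I_j .$$

For $j\ge1$ we also have
$$Z_{j-1}(x)\ge\mathbb E_{z\sim p^j_x}\Big[\frac{\nu_{j-1}(z)}{p^j_x(z)}\,e^{-\beta_{j-1}\operatorname{dist}(x,z)}\Big].$$
Jensen's inequality then gives $\Lambda_{j-1}\le\beta_{j-1}\rho_j+I_j\le(\Lambda_j+I_j)/2$. Iterating,
$$\Lambda_0\le2^{-J}\Lambda_J+\sum_{j=1}^J2^{-j}I_j .$$

Since $Z_J(x)\ge\mu(x)$, the value $\Lambda_J$ is at most the entropy of $\mu$, hence at most $L$. The assumption on balls gives $\mathbb E_xZ_0(x)\le\frac12+\frac1{2e}$, so $\Lambda_0\ge3/8$ by Jensen's inequality. Therefore
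$$\sum_{j=1}^J2^{-j}I_j\ge\frac14,\qquad\text{whereas}\qquad\sum_{j=1}^J2^{-j}\Big(1+\frac{4^j}L\Big)\le1+\frac{2^{J+1}}L\le33 .$$
So some $j$ has $I_j\ge(1+4^j/L)/132$.

For adjacent $x$ and $y$, the distributions $p^j_x$ and $p^j_y$ have the same support and differ pointwise by a factor of at most $e^{2\beta_j}$. Thus
$$\Big(\sqrt{p^j_x(z)}-\sqrt{p^j_y(z)}\Big)^2\le\beta_j^2\max\{p^j_x(z),p^j_y(z)\}.$$
Summing over $z$ gives the bound $2\beta_j^2$. ∎

*Proof of Lemma 6.* In $G[U]$, give each $x\in B$ supply $d_x$, each $y\in U$ sink capacity $d_y/\Gamma$, and each edge capacity $1/\kappa$. Run the shortest augmenting path algorithm for as long as an augmenting path with at most $h_1$ graph edges exists.

Augmenting by $\alpha$ raises the sum of edge loads by at most $\alpha h_1$. So if the final value is at least $(1-\varepsilon)\operatorname{vol}(B)$, a path decomposition of the flow is a dispersal.

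Otherwise let $S_0$ be the set of vertices with remaining supply, so that $\operatorname{vol}(S_0)>\varepsilon\operatorname{vol}(B)$. Let $S_i$ be the set reachable from $S_0$ by at most $i$ residual graph edges. All sinks in $S_{h_1}$ are full, which implies $\operatorname{vol}(S_{h_1})\le\Gamma\operatorname{vol}(B)$. Since $(1+\kappa)^{h_1}\ge e^{\kappa h_1/2}\ge\Gamma/\varepsilon$, some $i<h_1$ satisfies
$$\operatorname{vol}(S_{i+1})\le(1+\kappa)\operatorname{vol}(S_i).$$

Take $S=S_i$. Let $e_1$ count the edges from $S$ to $S_{i+1}\setminus S$, and let $e_2$ count those from $S$ to $U\setminus S_{i+1}$. Then $e_1\le\kappa\operatorname{vol}(S)$.

Every edge of the second kind carries $1/\kappa$ out of $S$, and every edge of the first kind carries at most $1/\kappa$ into $S$. The net outflow is at most the supply of $S$, so $(e_2-e_1)/\kappa\le\operatorname{vol}(S)$. Hence $\partial_US=e_1+e_2\le3\kappa\operatorname{vol}(S)$. ∎
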